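# How Short Can a News Item Be? Tight Bounds for Adaptive Averaging in Lossy Newscast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer-to-peer network that monitors changing data has no common starting moment, so its algorithms must recover from arbitrary states. We determine what this costs for the mean in the newscast model. A news item is one of $q$ symbols, every one of the $n$ agents (newcomers included) must obtain the answer, and an adversary may suppress a fraction $\beta\ge 2q\sqrt{\ln n/n}$ of the items in each cycle. For fixed $q$, a fixed number of reads per cycle, and any small accuracy $\varepsilon$ above a constant multiple of $\beta$, the optimal recovery time is $\Theta(\varepsilon^{-2/(q-1)})$ cycles. The lower bound holds for all algorithms, even with unlimited memory. The matching algorithm uses a shared random seed of constant size, which one more bit per item can replace. When accuracy and loss rate are $n^{-1/2}$ up to suitable logarithmic factors, items of $\log_2\log n-\log_2\log\log n+O(1)$ bits are necessary and sufficient for polylogarithmic recovery time.

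## 1 Introduction

In a large overlay network the data keep changing and nodes keep arriving. An algorithm that computes a statistic of these data should therefore be adaptive: whatever happened earlier, it should soon be right again. Kowalczyk, Jelasity and Eiben [9] reduced several data mining tasks to averaging in the newscast model, and obtained adaptivity with their systematic averaging algorithm (SA). To reach accuracy $\varepsilon$ with two reads per cycle, SA uses items of order $\log(1/\varepsilon)$ numbers, whereas their non-adaptive algorithm uses a single number. This paper asks how much of that overhead is unavoidable.

We make two demands, both motivated by [9]. The first is that every agent, including one that has just joined, recovers from an arbitrary state of the network. The second is that the algorithm tolerates adversarial loss of slightly more than $\sqrt n$ items per cycle. We put no limit on local memory or computation.

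Under these demands, and for accuracies sufficiently above the loss rate, we show that the best error after $t$ cycles with a fixed alphabet of $q$ symbols has order $t^{-(q-1)/2}$. The upper bound uses a shared seed. With one-bit items, nothing beats plain polling by more than a constant factor. Each further bit roughly squares the attainable error, so about $\log_2\log(1/\varepsilon)$ bits suffice for polylogarithmic time. The lower bound comes from Brouwer's theorem: every algorithm has a starting state from which a few losses keep the distribution of the news constant, so that the news carry no timing information.

The closest earlier work concerns the same communication model under the name PULL. Boczkowski, Korman and Natale [3] gave self-stabilizing clock synchronization and majority dissemination with 3-bit messages in polylogarithmic time, tolerating $n^{1/2-\delta}$ faulty agents. Bastide, Giakkoupis and Saribekyan [2] reduced the clock to one bit. Our lower bound shows that, just above $\sqrt n$ faults, no constant message size gives such speed for accurate averaging. Push-sum [8] needs a correct initialization. So does the fault-tolerant mean algorithm of Haeupler et al. [7], which takes logarithmic time with $O(\log n)$-bit messages for $\beta\le(\varepsilon/100)^{2.5}$ and $\varepsilon=\tilde\Omega(n^{-1/5})$. Our algorithm is slower by polylogarithmic factors. It uses exponentially shorter items, starts from any state, and reaches $\varepsilon=\tilde O(\beta+n^{-1/2})$.

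Several ingredients have precedents. It is known that about $\sqrt n$ faults can hold a particular consensus dynamics at its balance point [5]. Stationary behavior has been used to study agents with few states or no memory [1, 4, 6]. Amplification by folding comes from analog-to-digital conversion [11], and modular measurements appear in streaming mean estimation [12]. Our counting step is Shtarkov's [10]. We know of no earlier trade-off between alphabet size and recovery time for averaging with unrestricted memory.

Section 2 specifies the model. Section 3 presents the algorithms and the lower bound. Section 4 applies them to Naive Bayes models and decision trees, and Section 5 concludes.

## 2 The Newscast Model with Short Items

### 2.1 Specifications of the Model

There are $n\ge2$ agents. Agent $i$ holds a value $x_i\in[0,1]$, and $p$ denotes the mean of the values. An agent's state belongs to a countable set. It determines the agent's estimate of $p$ and its published item, a symbol in $\{0,\dots,q-1\}$. In each cycle $s\ge1$, every agent reads $c$ items published in cycle $s-1$ and updates its state by a common randomized rule. The rule may depend on all the parameters, but it is not given the cycle number.

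The news agency is *$\beta$-lossy*. At the start of a cycle it gives each of the $n$ items a weight in $[0,1]$, with total weight at least $(1-\beta)n$. The weights may depend on the entire past. All reads in that cycle are then independent, with probabilities proportional to the weights. The case $\beta=0$ is the ideal model of [9]. Every item has probability at least its weight divided by $n$ under both the weighted and the uniform law. These two laws are therefore within total variation distance $\beta$.

An algorithm may have a *seed*, a random element of a finite set that is built into the rule. The values are fixed independently of the seed. The initial states and the agency may depend on it.

An algorithm *recovers to accuracy $\varepsilon$ in $t\ge1$ cycles* if the following holds for all values, all initial states and all $\beta$-lossy agencies: each agent's estimate after cycle $t$ is within $\varepsilon$ of $p$ with probability at least $2/3$. Since the initial states are arbitrary, this covers recovery from any change of the data. Let $T(q,\varepsilon)$ be the least such $t$ over all algorithms.

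### 2.2 An Example: Polling with One Bit

Let each agent publish 1 with probability equal to its value, and estimate $p$ by the fraction of ones among its last $O(\varepsilon^{-2})$ reads. If $\varepsilon$ exceeds a large multiple of $\beta+n^{-1/2}$, this recovers in $O(1+\varepsilon^{-2}/c)$ cycles. No agent passes on anything it has learned, so polling looks wasteful. The case $q=2$ of Theorem 1 says that it is optimal.

## 3 Calculating the Mean

The main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, if*
$$2\le q\le 1+\log_2(1/\varepsilon),\qquad \beta\ge 2q\sqrt{\ln n/n},\qquad \varepsilon\ge Cq^2\beta,$$
*then*
$$\frac{(6\varepsilon)^{-2/(q-1)}}{16c}\ \le\ T(q,\varepsilon)\ \le\ \frac{Cq^6\,\varepsilon^{-2/(q-1)}}{c}+q .$$

We give the algorithm first and the lower bound afterwards.

### 3.1 Folded Averaging

Like SA, folded averaging (FA) is a chain of levels, each fed by the previous one. A level, however, is represented by the *frequency of one symbol* in the whole network. The first frequency encodes $p$. Each later one is a magnified copy of its predecessor, folded back into $[0,1]$. A single agent measures a frequency only roughly, but the network averages the measurement errors away.

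Put $d=q-1$. Let $\Lambda(y)$ be the distance from $y$ to the nearest even integer. This function is 1-Lipschitz, takes values in $[0,1]$, and has slope $\pm1$ between consecutive integers. Set
$$K=\varepsilon^{-1/d}\ge2,\qquad \rho=\frac1{40d},\qquad \eta=\frac{\rho}{4K},\qquad w=\left\lceil \frac{64d^3}{c\,\eta^2}\right\rceil,\qquad m=cw .$$
The seed consists of independent phases $\varphi_1,\dots,\varphi_{d-1}$, each uniform on the $20d$ multiples of $2\rho$ in $[0,1)$. Every agent keeps a window of its last $m$ reads.

```
NewsItem newsUpdate(news[]) {
    append news[] to the window and keep its last m items;
    for (j=1; j<=d; j++)
        vhat[j] = d * (number of j's in the window) / m;
    y[1] = own value;
    for (j=1; j<d; j++)
        y[j+1] = Lambda(K * vhat[j] + phi[j]);
    return j with probability y[j]/d (j=1..d), otherwise 0;
}
```

We write $\hat v_j$ for `vhat[j]`. For $z\in[0,1]$ and $N\sim\mathrm{Bin}(m,z/d)$, define
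$$f_j(z)=E\,\Lambda(KdN/m+\varphi_j),\qquad v_1(p)=p,\qquad v_{j+1}(p)=f_j(v_j(p)).$$
An agent's estimate is a number $p'\in[0,1]$ that minimizes $\max_j|\hat v_j-v_j(p')|$.

### 3.2 Analysis of Folded Averaging

We first show that the measured frequencies approach their intended values. Put $\gamma=d\beta+2\sqrt{d/n}$.

**Lemma 1.** *For every seed, all initial states and every $\beta$-lossy agency, each agent satisfies, after any cycle $t\ge dw+1$,*
$$E|\hat v_j-v_j(p)|\le\sqrt{d/m}+2\gamma K^{j-1}\qquad(1\le j\le d).$$

**Proof.** Write $v_j=v_j(p)$. Let $z_j(s)/d$ be the probability that a read in cycle $s$ returns $j$, given the past and the weights. We show by induction on $j$ that
$$E|z_j(s)-v_j|\le e_j:=\gamma(1+K+\dots+K^{j-1})\qquad\text{for } s\ge s_j:=2+(j-1)w .$$

Let $\bar y_j$ be the average of the agents' numbers $y_j$ in cycle $s-1\ge1$. Given these numbers, $d$ times the fraction of items equal to $j$ has mean $\bar y_j$ and variance at most $d/n$. The weights change a probability by at most $\beta$. Hence
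$$E|z_j(s)-\bar y_j|\le d\beta+\sqrt{d/n}.\tag{1}$$
Since $\bar y_1=p$, this settles $j=1$.

Assume the claim for $j$. Generate the event that a read in cycle $s$ returns $j$ as $\{U<z_j(s)/d\}$, with a fresh uniform $U\in[0,1]$ for each read. Let $v_j^*$ be the value that $\hat v_j$ would take if these events were replaced by $\{U<v_j/d\}$. For $s\ge s_j$, the two events differ with probability at most $e_j/d$. So for every window lying in cycles $s_j$ and later,
$$E|\hat v_j-v_j^*|\le e_j.\tag{2}$$

The replacement events are independent across all reads. For $j<d$, the numbers $\Lambda(Kv_j^*+\varphi_j)$ of the $n$ agents are therefore independent, lie in $[0,1]$, and have mean $v_{j+1}$. For $s\ge s_j+w$, inequality (2) gives
$$E|\bar y_{j+1}-v_{j+1}|\le Ke_j+\frac1{2\sqrt n}.$$
Together with (1), this proves the claim for $j+1$.

Finally, $v_j^*$ has mean $v_j$ and variance at most $d/m$, and $e_j\le2\gamma K^{j-1}$. The lemma follows from (2). ∎

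Next we show that rough knowledge of all the frequencies determines $p$ precisely.

**Lemma 2.** *Fix $p$. With probability at least $19/20$ over the seed, every $p'\in[0,1]$ with $\max_j|v_j(p')-v_j(p)|\le2\eta$ satisfies $|p'-p|\le K^{-d}$.*

**Proof.** The number $v_j=v_j(p)$ depends only on $\varphi_1,\dots,\varphi_{j-1}$. Given these, at most one of the $20d$ choices of $\varphi_j$ puts $Kv_j+\varphi_j$ at distance less than $\rho$ from an integer. With probability at least $19/20$ this happens for no $j$. Fix such a seed.

Differentiating the binomial expectation gives
$$f_j'(z)=\frac md\,E\big[\Lambda(Y+Kd/m)-\Lambda(Y)\big],$$
where $Y=KdN'/m+\varphi_j$ and $N'\sim\mathrm{Bin}(m-1,z/d)$.

Suppose $|z-v_j|\le2\eta$. Then $EY$ is within $\rho/2+K/m$ of $Kv_j+\varphi_j$, and $K(d+1)/m\le\rho/4$. If $|Y-EY|\le\rho/4$, both $Y$ and $Y+Kd/m$ are thus within $\rho$ of $Kv_j+\varphi_j$, where $\Lambda$ is linear. Since $\operatorname{Var}Y\le K^2d/m$, Chebyshev's inequality bounds the probability of the opposite event by $d/(m\eta^2)\le1/(2d)$.

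It follows that $f_j'$ has constant sign and absolute value at least $K(1-1/d)$ for $|z-v_j|\le2\eta$. Applying this at each level, we get
$$2\eta\ge|v_d(p')-v_d(p)|\ge \frac{K^{d-1}}{e}\,|p'-p| .$$
Since $2e\eta\le1/K$, the lemma follows. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, if $2\le q\le1+\log_2(1/\varepsilon)$ and $\varepsilon\ge Cq^2(\beta+n^{-1/2})$, then FA recovers to accuracy $\varepsilon$ in at most $Cq^6\varepsilon^{-2/(q-1)}/c+q$ cycles.*

**Proof.** Take $t=dw+1$, which obeys the stated bound. For large $C$ we have $5120\,d\gamma\le\varepsilon$, that is, $4\gamma K^{d-1}\le\eta/8$. Also $d\sqrt{d/m}\le\eta/8$. Summing Lemma 1 over $j$ gives
$$E\max_j|\hat v_j-v_j(p)|\le\eta/4 .$$
For every seed, this maximum is therefore at most $\eta$ with probability at least $3/4$. In that case the estimate $p'$ satisfies $\max_j|v_j(p')-v_j(p)|\le2\eta$. By Lemma 2, we have $|p'-p|\le\varepsilon$ with probability at least $\frac{19}{20}\cdot\frac34>\frac23$. ∎

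The only property of the agency used here is that it changes the law of a read by at most $\beta$. So FA also tolerates the arbitrary corruption of $\beta n$ items per cycle, which is the adversary of [7].

If the agents did share a cycle counter, one bit per item would suffice. They could serve level $j$ in the cycles congruent to $j$ modulo $d$, publishing 1 with probability $y_j/d$ and keeping a separate window for each level. Both lemmas carry over, with time stretched by a factor $d$. Taking $d=\lfloor\log_2(1/\varepsilon)\rfloor$ gives time polylogarithmic in $1/\varepsilon$, provided $\varepsilon\ge C(d+1)^2(\beta+n^{-1/2})$.

### 3.3 Folding without a Seed

The seed only keeps the signal away from the corners of $\Lambda$. With two symbols per level, we can wind the signal around a circle, which has no corners.

**Theorem 3.** *For every fixed $d\ge1$ there is a constant $C_d$ such that, if $C_d(\beta+n^{-1/2})\le\varepsilon\le1$, then a seedless algorithm with $2d$ symbols recovers to accuracy $\varepsilon$ in $C_d(1+\varepsilon^{-2/d}/c)$ cycles.*

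**Proof.** Implied constants depend only on $d$. Let $\alpha>0$ be a small constant. Put $K=\lceil4\varepsilon^{-1/d}\rceil$ and $\eta=\alpha/K$, and let $m$ be the least multiple of $c$ that is at least $K^2/\alpha^4$. For complex $z$ define
$$g(z)=\chi(|z|)\,(z/|z|)^K,$$
where $\chi$ is smooth with values in $[0,1]$, vanishes on $[0,1/4]$, and equals 1 on $[1/2,\infty)$. The first derivatives of $g$ are $O(K)$ and its second derivatives are $O(K^2)$.

There are $2d-1$ symbols besides the blank symbol 0. Each is published with probability equal to its *rate* divided by $2d-1$. Level 1 has one symbol, whose rate is the agent's value. A rate $v$ at this level encodes the point $(4+3\mathrm{i}v)/5$. Every later level has two symbols, whose rates $v,v'$ encode $(2v-1)+\mathrm{i}(2v'-1)$. The agent computes the point $\hat z_j$ encoded by the empirical rates of level $j$ in its window. It then publishes level $j+1$ with the rates encoding $g(\hat z_j)$.

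Let $G_j(z)$ be the mean of $g(\hat z_j)$ when the reads are independent and their rates encode $z$. Put $z_1(p)=(4+3\mathrm{i}p)/5$ and $z_{j+1}(p)=G_j(z_j(p))$. The estimate minimizes $\max_j|\hat z_j-z_j(p')|$.

The proof of Lemma 1 applies, with the two symbols of a level coupled jointly and Lipschitz constant $O(K)$. After $dm/c+1$ cycles it gives
$$E\max_j|\hat z_j-z_j(p)|=O\big(m^{-1/2}+(\beta+n^{-1/2})K^{d-1}\big)\le\eta/4,$$
if $\alpha$ is small and $C_d$ is large. It remains to replace Lemma 2.

The fluctuations of $\hat z_j$ have root mean square $O(m^{-1/2})$. Differentiating the multinomial expectation as in Lemma 2 and using Taylor's formula, we obtain
$$G_j=g+O(Km^{-1/2}),\qquad DG_j=Dg+O(K^2m^{-1/2}),$$
where derivatives are taken along the domain of $G_j$. In particular, $3/4\le|z_j(p)|\le1$ for all $j$.

Write $z_j=z_j(p)$ and $\delta_j=z_j(p')-z_j$, and suppose all $|\delta_j|\le2\eta$. Then
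$$\delta_{j+1}=\mathrm{i}Kg(z_j)\operatorname{Im}(\delta_j/z_j)+O(\alpha K|\delta_j|).$$
We claim that $|\operatorname{Im}(\delta_j/z_j)|\ge|\delta_j|/2$ for all $j$. This holds for $j=1$, since $\delta_1$ is imaginary and $\operatorname{Re}z_1=4/5$. If it holds for $j$, put $b=K\operatorname{Im}(\delta_j/z_j)$. Using $z_{j+1}=g(z_j)+O(\alpha)$ and $|g(z_j)|=1$, we find
$$\delta_{j+1}/z_{j+1}=\mathrm{i}b+O(\alpha|b|).$$
For small $\alpha$ this proves the claim for $j+1$, and also gives $|\delta_{j+1}|\ge K|\delta_j|/4$.

Thus $\frac35|p'-p|(K/4)^{d-1}\le2\eta$, so $|p'-p|\le(4/K)^d\le\varepsilon$. Markov's inequality completes the proof as before. ∎

Taking $d=q$ shows that, for fixed $q$, one more bit per item replaces the seed.

### 3.4 Freezing the News

We now consider an arbitrary algorithm, with its seed fixed. Let $0<\beta<1$, put $\lambda=\beta/q$, and assume
$$20qt\le\exp(n\lambda^2/2).\tag{3}$$
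For $\beta\ge2q\sqrt{\ln n/n}$, this allows every $t\le n^2/(20q)$.

Fix any state $S_0$, for instance the state of a newcomer. Let $\Delta$ be the simplex of distributions on the $q$ symbols. We say that an agent is *fed by* $u\in\Delta$ if its reads are independent with law $u$.

Put $L=nt$. Start an agent with value $x$ in $S_0$, and feed it by $u$ for a number of cycles chosen uniformly from $\{0,\dots,L-1\}$. Let $R_x(u)\in\Delta$ be the law of the item it then publishes. The random age is what makes this law almost invariant in time, however much memory the agent has.

The map $R_x$ is polynomial in $u$. The map
$$\tau(r)_a=\frac{(r_a-\lambda)_+}{\sum_b(r_b-\lambda)_+}$$
is continuous on $\Delta$, since its denominator is at least $1-\beta$. So for every finitely supported distribution $\nu$ of values, Brouwer's theorem gives $r\in\Delta$ with
$$r=\sum_x\nu(x)\,R_x(\tau(r)).\tag{4}$$

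**Lemma 3.** *Assume (3), and let $r\in\Delta$ satisfy*
$$\Big\|\frac1n\sum_iR_{x_i}(\tau(r))-r\Big\|_\infty\le\lambda/4 .$$
*Then there are random initial states and a $\beta$-lossy agency with the following property. The state of agent 1 after cycle $t$ is within total variation distance $1/20$ of the state of an agent with value $x_1$ that starts in $S_0$ and is fed by $\tau(r)$ for $t$ cycles.*

**Proof.** Put $u=\tau(r)$. Start agent 1 in $S_0$. Prepare each other agent independently, by feeding it by $u$ from $S_0$ for a number of cycles uniform on $\{0,\dots,L-1\}$.

Consider first an imaginary run in which all agents continue to be fed by $u$, independently of each other. In cycle $s<t$, the age of an agent $i\ge2$ is uniform on $\{s,\dots,s+L-1\}$. The law of its item is thus within $s/L\le1/n$ of $R_{x_i}(u)$.

Let $F_a$ be the fraction of the items of that cycle equal to $a$. Condition (3) implies $n\lambda\ge8$, so
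$$EF_a\ge r_a-\lambda/4-2/n\ge r_a-\lambda/2 .$$
The agents are independent, so Hoeffding's inequality gives $P(F_a<r_a-\lambda)\le e^{-n\lambda^2/2}$. By (3), with probability at least $19/20$ we have
$$F_a\ge r_a-\lambda\quad\text{for all symbols }a\tag{5}$$
in all of the cycles $0,\dots,t-1$.

In the real run, whenever (5) holds, the agency gives each item equal to $a$ the weight $(r_a-\lambda)_+/F_a\le1$. Otherwise it uses weight 1. Under (5) the total weight is $n\sum_a(r_a-\lambda)_+\ge(1-\beta)n$, and the next reads are independent with law exactly $u$. The real and imaginary runs can therefore be coupled to agree until (5) first fails. ∎

### 3.5 The Lower Bound

A frozen stream of news carries little information. The following bound is standard [10], and we include a proof.

**Lemma 4.** *One of $N$ known distributions on $q$ symbols is chosen uniformly. If its index can be identified from $\ell\ge1$ independent samples with probability at least $1/2$, then $N\le2(16\ell)^{(q-1)/2}$.*

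**Proof.** The success probability is at most $\frac1N\sum_y\max_{u\in\Delta}u^{\otimes\ell}(y)$, where $y$ ranges over the sample sequences. Group these by their symbol counts. A multinomial probability is a product of $q-1$ binomial probabilities, obtained by revealing the counts one at a time.

For $h\le\ell$ trials and $0<k<h$, Stirling's formula bounds the probability of $k$ successes by $\sqrt{h/(2\pi k(h-k))}$, whatever the parameter. Since $\sum_{0<k<h}(k(h-k))^{-1/2}\le\pi$, the maximal probabilities for $k=0,\dots,h$ sum to at most $2+\sqrt{\pi h/2}\le4\sqrt\ell$. Summing over the counts successively bounds the whole sum by $(4\sqrt\ell)^{q-1}$. ∎

**Theorem 4.** *Let $\varepsilon\ge1/n$ and $q\ge2$. Suppose that an algorithm with $q$ symbols recovers to accuracy $\varepsilon$ in $t$ cycles, and that either*

*(a) $0<\beta<1$ and (3) holds, or*

*(b) $\beta=0$ and $20q(c+1)^t\sqrt{2\ln(20qt)/n}\le1$.*

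*Then $t\ge(6\varepsilon)^{-2/(q-1)}/(16c)$. This holds even if all values are 0 or 1.*

**Proof.** (a) Put $\mu=(\lfloor2\varepsilon n\rfloor+1)/n$, so that $2\varepsilon<\mu\le3\varepsilon$. Choose binary data sets whose means are the multiples of $\mu$ in $[0,1)$, all with $x_1=0$. There are $N\ge1/(3\varepsilon)$ of them. For each seed and each data set, solve (4) and apply Lemma 3.

An observer who knows the seed and receives $ct$ samples from the resulting law $\tau(r)$ can simulate agent 1 and round its estimate to the nearest candidate mean. Averaged over the seed, this identifies each data set with probability at least $2/3-1/20$. For some seed, the success probability averaged over the data sets is then at least $1/2$. Lemma 4 gives $1/(3\varepsilon)\le2(16ct)^{(q-1)/2}$, as required.

(b) Construct the initial states and the lossy agency of part (a) for the loss rate $\beta'=q\sqrt{2\ln(20qt)/n}$, which satisfies (3). Couple that run with the lossless run, using the same initial states and private coins. For each read, draw an agent uniformly. The lossless run uses its item. The lossy run accepts its item with probability equal to the weight, and otherwise redraws from the weighted law. Both runs then have the correct laws, and each read is rejected with conditional probability at most $\beta'$.

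Let $A_t=\{1\}$. Let $A_{s-1}$ consist of $A_s$ and the agents drawn uniformly by members of $A_s$ in cycle $s$. Then $|A_s|\le(c+1)^{t-s}$, and $A_s$ is independent of cycles $1,\dots,s$. The probability that, for some $s$, a member of $A_s$ has a read rejected in cycle $s$ is at most
$$\sum_{s=1}^tc(c+1)^{t-s}\beta'\le(c+1)^t\beta'\le1/20 .$$
Otherwise agent 1 ends in the same state in both runs. The observer of part (a) thus still succeeds with probability at least $2/3-1/10>1/2$. ∎

Part (b) shows that, for fixed $q$ and $c$, the bound holds without any losses during the first $(1/2-o(1))\log_{c+1}n$ cycles. In particular, it applies to every lossless algorithm whose recovery time is bounded independently of $n$.

**Proof of Theorem 1.** Since $\beta\ge n^{-1/2}$, the upper bound follows from Theorem 2. The hypotheses also give $\varepsilon\ge n^{-1/2}$ and $n\ge20q$. A recovery time $t$ below the claimed lower bound would satisfy $t\le\varepsilon^{-2}\le n$. Then (3) would hold, contradicting Theorem 4(a). ∎

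**Corollary 1.** *Fix $c$, and let $\beta=(\ln n)^2/\sqrt n$ and $\varepsilon=(\ln n)^5/\sqrt n$. For fixed $q$, we have $T(q,\varepsilon)=n^{1/(q-1)-o(1)}$. For polylogarithmic recovery time, $\Theta(\log n/\log\log n)$ symbols are necessary and sufficient.*

**Proof.** For large $n$, Theorem 1 applies to every $q=O(\log n/\log\log n)$. The quantity $\varepsilon^{-2/(q-1)}$ is polylogarithmic exactly when $q=\Omega(\log n/\log\log n)$. ∎

## 4 An Illustrative Example: Naive Bayes and Decision Trees

A Naive Bayes model requires many means at once. Already with one class and $D$ binary attributes, its conditional probabilities are $D$ unrelated means. We ask that all of them be within $\varepsilon$ simultaneously, with probability at least $2/3$.

**Proposition 1.** *Fix $c$, $D$ and $d$, and let $q=Dd+1$. There is a constant $C'$ such that, if $\beta\ge2q\sqrt{\ln n/n}$ and $C'\beta\le\varepsilon\le1/C'$, then the optimal recovery time for $D$ means, with a seed allowed, is $\Theta(\varepsilon^{-2D/(q-1)})$.*

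**Proof.** For the lower bound, use a product grid of $N\ge(3\varepsilon)^{-D}$ mean vectors in the proof of Theorem 4(a). This gives $t\ge(6\varepsilon)^{-2/d}/(16c)$ whenever (3) holds. As in the proof of Theorem 1, (3) holds for all smaller $t$.

For the upper bound, run $D$ chains of length $d$ on disjoint symbols, with $K=\varepsilon^{-1/d}$. Replace $d$ by $Dd$ in the publication probabilities, in $\hat v_j$ and $f_j$, in the grid of phases, and in $\rho$, $w$ and $\gamma$. Lemmas 1 and 2 then apply to each chain. The union bound over phases and the sum of the errors in Theorem 2 now run over all chains, which changes only $C'$. ∎

Decision trees use single numbers such as the entropy or the Gini index of an attribute with $k$ values. With $k$ symbols, the agents can publish their values and poll. One might hope that a single number needs far fewer symbols. For seedless algorithms, not even one can be saved.

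**Proposition 2.** *Let $2\le q<k$ and let $k$ divide $n$. Assume $4kq/n\le\beta<1$ and (3). No seedless algorithm recovers in $t$ cycles the entropy to an accuracy below $\frac12\log\frac k{k-1}$, or the Gini index to an accuracy below $\frac1{2k(k-1)}$.*

**Proof.** Solve (4) for the uniform distribution $\nu$ on the $k$ values, and put $u=\tau(r)$. The $k$ points $R_x(u)$ lie in a simplex of dimension $q-1$, so they are affinely dependent. Move $\nu$ along a dependence until some coordinate vanishes. The resulting distribution $\nu'$ satisfies (4) with the same $r$.

Round $\nu'$ to the empirical distribution of $n$ values without enlarging its support. This changes the right side of (4) by at most $k/n\le\lambda/4$. Give agent 1 a value that occurs in both this data set and the uniform one. By Lemma 3, its estimates for the two data sets are both within total variation distance $1/20$ of the same law. They cannot lie in two disjoint intervals with probability $2/3$ each.

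The first data set has entropy $\log k$ and Gini index $1-1/k$. The second has entropy at most $\log(k-1)$ and Gini index at most $1-1/(k-1)$. ∎

For constant $\beta$ and $k$, Proposition 2 covers a number of cycles exponential in $n$.

## 5 Summary and Conclusions

We have determined the cost of adaptive averaging in a newscast network that can lose slightly more than $\sqrt n$ items per cycle. In the range of Theorem 1, and with a shared seed allowed, the recovery time is $\varepsilon^{-2/(q-1)}/c$ up to an additive $q$ and a factor polynomial in $q$. The vectors of numbers used by SA can thus be replaced by about $\log_2\log(1/\varepsilon)$ bits while keeping recovery polylogarithmic, and substantially shorter items cannot achieve this. The cost comes from the lack of a common clock, since with one a single bit suffices.

The results are asymptotic, and we have not optimized the constants of FA. Three questions remain open. For fixed $q$, the seedless exponent lies between $2/(q-1)$ and $2/\lfloor q/2\rfloor$, and we do not know its value in general. The factor $q^6$ is probably not optimal. Finally, our lower bound is witnessed by a newcomer, and it does not apply if only most agents are required to be accurate.
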